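# Exponentiated Gradient on Expanded Instances versus All Other Algorithms for Linear Predictors

Claude

*Autonomous unpublished manuscript*

The loss bounds of gradient descent (GD) and exponentiated gradient (EG) are incomparable, and no expansion of the instances lets GD catch up with EG. We ask how far expansions can take EG. Let $D$ be the additive term in the best loss bound that any algorithm has for a given class of linear predictors in $N$ dimensions. We show that for every learning rate $\eta$ there is an expansion on which EG has additive term $O(D+\sqrt{ND/\eta})$. This is optimal for $\ln N\le\eta D\le N$, whatever the number and magnitude of the features. Thus EG can replace every other algorithm, but in general only with a learning rate of order $N/D$. For predictions in $[-1,1]$, the classical analysis of EG applied to the best expansion gives $\Theta(\sqrt{ND})$ in the worst case. It recovers the bound of GD within the sharp factor $\pi/2$. Finally, EG needs $\exp(\Omega(\sqrt n))$ features to compete with its own $n\times n$ matrix version.

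## 1. INTRODUCTION

In each trial $t$ of an on-line prediction task, an algorithm sees an instance $x_t\in\mathcal X\subset\mathbf R^N$, predicts a number $\hat y_t$, and then learns the outcome $y_t$. Its total loss on a trial sequence $S$ is $\mathrm{Loss}(A,S)=\sum_t(y_t-\hat y_t)^2$. We compare this with $\mathrm{Loss}(u,S)=\sum_t(y_t-u\cdot x_t)^2$ for targets $u$ in a class $\mathcal U\subset\mathbf R^N$, and call the pair $(\mathcal U,\mathcal X)$ a *problem*.

Kivinen and Warmuth (1997) prove two kinds of bounds. If a number $K\ge\mathrm{Loss}(u,S)$ is known in advance, they obtain

$$\mathrm{Loss}(A,S)\le \mathrm{Loss}(u,S)+2\sqrt{KD}+D. \tag{1.1}$$

With a fixed learning rate, their method gives

$$\mathrm{Loss}(A,S)\le 2\,\mathrm{Loss}(u,S)+B\qquad\text{for all $S$ and all } u\in\mathcal U. \tag{1.2}$$

For GD, the additive term in (1.1) is $U^2X^2$, where $U$ and $X$ bound the $L_2$ norms of targets and instances. For EG it is $R^2\Delta/2$, where $R$ bounds the range of the components of an instance and $\Delta$ bounds the relative entropy between target and start vector. Either term can be far smaller than the other. From now on, $D$ denotes the infimum of the additive terms with which (1.1) can be achieved, for every $K$, by any algorithm.

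Kivinen and Warmuth also propose *expanding* each instance into a long vector of features. Warmuth and Vishwanathan (2005) showed that this cannot rescue GD: on a problem with $D=O(\ln N)$, it needs order $N$ examples under every expansion. We ask the opposite question. *If the features and the start vector may be chosen freely before the first trial, is any algorithm other than EG ever needed?*

The answer depends on the learning rate $\eta$. Every problem has an expansion on which EG satisfies (1.2) with

$$B=46D+6\sqrt{ND/\eta} \tag{1.3}$$

(Theorem 4.2). Throughout the range $\ln N\le\eta D\le N$, there are problems on which no expansion improves (1.3) by more than a constant factor (Theorem 5.5). This lower bound concerns the actual loss of EG. It allows infinitely many features of unbounded magnitude.

We also determine what the classical bound can certify. Let $\kappa$ be the infimum of $R^2\Delta/2$ over all expansions. If $|u\cdot x|\le1$ for all targets and instances, then

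$$D\le\kappa=O(\sqrt{ND}), \tag{1.4}$$

and the upper bound is tight for $\ln N\le D\le N$ (Theorems 4.3 and 5.5). So for $D$ of order $\ln N$, the worst case is $\sqrt{N\ln N}$ for expanded EG, against $N$ for expanded GD.

For the familiar norms, $\kappa$ is much smaller. For $L_2$ unit balls we compute it exactly, and it is below $\pi/2$. In this sense the two bounds cease to be incomparable once expansions are allowed. For the dual pair $(L_q,L_p)$ with $p\ge2$ we get $\kappa\le2p$, while the $p$-norm algorithms (Grove *et al.*, 2001; Gentile, 2003) achieve $p-1$.

The closest earlier work is by van der Hoeven *et al.* (2018). They show that GD is exponential weighting with a Gaussian prior, and that the same holds for mirror descent whenever its potential happens to be the cumulant generating function of some prior. Ghai *et al.* (2020) connect GD and EG$^\pm$ through a single family of updates. Srebro *et al.* (2011), building on Pisier (1975), show that some form of mirror descent is always nearly optimal. The bound (1.3) shows that the potential can always be taken to be a cumulant generating function, and our lower bound gives the price. Gopi *et al.* (2023) study such functions as regularizers for sampling and meet a similar square root of the dimension for $L_p$ norms.

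Our lower bounds are related to one-way communication, which Feldman and Xiao (2015) separated from on-line learnability. Measured in the dimension $N$, their separation is logarithmic, and the matching problem of Gavinsky *et al.* (2008) gives $\ln N$ against $N^{1/4}$. Our construction gives $\ln N$ against $\sqrt{N\ln N}$.

Section 2 contains definitions and two lemmas of a standard kind. Section 3 treats the $L_p$ norms. The general upper bounds are in Section 4 and the lower bounds in Section 5. The hard problem is constructed in the Appendix.

## 2. PRELIMINARIES

We assume that $\mathcal X$ is compact and that $\mathcal U$ is compact, convex, and symmetric about the origin. Write $\|z\|_{\mathcal U}=\max_{u\in\mathcal U}u\cdot z$ and $Y=\max_{x\in\mathcal X}\|x\|_{\mathcal U}$, and assume $Y>0$. Outcomes are arbitrary real numbers. All maps are taken to be jointly measurable, and all implied constants are absolute.

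An *expansion* consists of a probability space $(\Omega,s)$ and features $\phi_\omega(x)\in\mathbf R$ for $\omega\in\Omega$. We require that $\omega\mapsto\phi_\omega(x)$ have finite exponential moments of all orders. Weight vectors are probability measures on $\Omega$, and $w\cdot\phi(x)$ means $\int\phi_\omega(x)\,dw(\omega)$. The EG algorithm starts from $w_1=s$, predicts $\hat y_t=w_t\cdot\phi(x_t)$, and updates by

$$dw_{t+1}(\omega)\propto \exp\bigl(2\eta\, e_t\,\phi_\omega(x_t)\bigr)\,dw_t(\omega),\qquad e_t=y_t-\hat y_t .$$

For finite $\Omega$ this is the usual algorithm, and EG$^\pm$ is a special case.

Let $d_{\rm re}$ denote relative entropy. An expansion is an *$(R,\Delta,\varepsilon)$-representation* of the problem if

1. $|\phi_\omega(x)-\bar\phi(x)|\le R/2$ for some bounded function $\bar\phi$, and
2. every $u\in\mathcal U$ has a weight vector $w_u$ with $d_{\rm re}(w_u,s)\le\Delta$ and $|w_u\cdot\phi(x)-u\cdot x|\le\varepsilon$ for all $x\in\mathcal X$.

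We define $\kappa$ as the infimum of $R^2\Delta/2$ over representations with $\varepsilon=0$. We repeatedly use the variational inequality

$$\int f\,dw\le d_{\rm re}(w,s)+\ln\int e^f\,ds. \tag{2.1}$$

The first lemma is the tuning argument of Kivinen and Warmuth.

**LEMMA 2.1.** *Suppose that an algorithm with a parameter $\lambda>0$ satisfies, for all $S$ and $u\in\mathcal U$,*

$$\sum_te_t(u\cdot x_t-\hat y_t)\le P/\lambda+Q\lambda\sum_te_t^2. \tag{2.2}$$

*Then it achieves (1.1) with additive term $4PQ$ for a suitable $\lambda$. For $\lambda=1/(4Q)$ it achieves (1.2) with $B=8PQ$.*

*Proof.* Put $n_t=y_t-u\cdot x_t$, so that the left side of (2.2) is $\sum_t(e_t^2-e_tn_t)$. For $\theta>0$, take $\lambda=\theta/(2Q(1+\theta))$ and use $2e_tn_t\le e_t^2/(1+\theta)+(1+\theta)n_t^2$. This gives

$$\mathrm{Loss}(A,S)\le(1+\theta)\,\mathrm{Loss}(u,S)+(1+1/\theta)\,4PQ .$$

Now choose $\theta=\sqrt{4PQ/K}$ or $\theta=1$. For $K=0$, use $\lambda=1/(2Q)$ in (2.2). ∎

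We apply the lemma in two ways. First, run EG on an $(R,\Delta,0)$-representation and put $\lambda=2\eta$. By Hoeffding's lemma,

$$\ln\int e^{\lambda e_t\phi(x_t)}dw_t\le\lambda e_t\hat y_t+\lambda^2e_t^2R^2/8 .$$

The left sides add up to $\ln\int\exp(\lambda\sum_te_t\phi(x_t))\,ds$, which is at least $\lambda\sum_te_t\,u\cdot x_t-\Delta$ by (2.1). Hence (2.2) holds with $P=\Delta$ and $Q=R^2/8$. This is the classical bound for EG, and it shows that $D\le\kappa$.

Second, let $\Phi$ be a convex function on $\mathbf R^N$ such that, for all $z$, all $x\in\mathcal X$, and all real $a$,

$$\Phi(z)-\Phi(0)\ge\|z\|_{\mathcal U}-P,\qquad \Phi(z+ax)+\Phi(z-ax)\le2\Phi(z)+Qa^2. \tag{2.3}$$

Any subgradient $w$ at $z$ then satisfies $\Phi(z+ax)\le\Phi(z)+a\,w\cdot x+Qa^2$. By telescoping, predicting with a subgradient at $\lambda\sum_{r<t}e_rx_r$ gives (2.2).

The next lemma adapts the construction of Pisier (1975) and Srebro *et al.* (2011). Consider finite sums $Z=\sum_t\xi_ta_tx_t$, where the $\xi_t$ are independent random signs and $a_t\in\mathbf R$ and $x_t\in\mathcal X$ are functions of $\xi_1,\dots,\xi_{t-1}$. Let $T$ be the supremum of $\mathrm E\|Z\|_{\mathcal U}$ over the sums for which $\sum_ta_t^2\le1$ always holds. Clearly $Y\le T<\infty$.

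**LEMMA 2.2.** *We have $T^2\le D\le16T^2$. There is a convex $\Phi$ that satisfies (2.3) with $P=\sqrt2\,T^2$ and $Q=2\sqrt2$, and for which $\|z\|_{\mathcal U}\le\Phi(z)\le\|z\|_{\mathcal U}+P$.*

*Proof.* Given a sum of length $\ell$ with $\sum_t a_t^2\le1$, present the instances $x_t$ with outcomes $y_t=\sigma\xi_ta_t$. Every target has loss at most $K=(\sigma+Y\sqrt\ell)^2$. Any algorithm has expected loss at least $\mathrm E\sum_ty_t^2$, while the best target has loss at most $\sum_ty_t^2-2\sigma\|Z\|_{\mathcal U}+\ell Y^2$. Hence

$$2\sigma\,\mathrm E\|Z\|_{\mathcal U}-\ell Y^2\le2\sqrt{KD}+D .$$

Letting $\sigma\to\infty$ gives $T^2\le D$.

Now let the $a_t$ be unrestricted. A term with $|a_t|>T$ has norm at most $a_t^2$. Cut the other terms into consecutive blocks, closing a block and opening the next as soon as its sum of $a_t^2$ reaches $T^2$. That sum never exceeds $2T^2$. So, conditioned on the past when it is opened, a block has expected norm at most $\sqrt2\,T^2$. At most $1+\sum a_t^2/T^2$ blocks are opened, where the sum is over these other terms. Therefore

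$$\mathrm E\|Z\|_{\mathcal U}\le\sqrt2\,T^2+\sqrt2\,\mathrm E\sum_ta_t^2 .$$

Define $\Phi(z)=\sup\mathrm E\bigl(\|z+Z\|_{\mathcal U}-\sqrt2\sum_ta_t^2\bigr)$, the supremum being over all sums. This function is convex and lies between $\|z\|_{\mathcal U}$ and $\|z\|_{\mathcal U}+P$. Considering sums whose first term is $\xi_1ax$ gives the second inequality of (2.3). Lemma 2.1 now gives $D\le16T^2$. ∎

## 3. EXPANSIONS FOR THE STANDARD NORMS

For the $L_p$ norms, random threshold features suffice. The first expansion is the one behind the little Grothendieck theorem (see Pisier, 2012). Let $\mu_N=\mathrm E|\omega_1|$ for $\omega$ uniform on the unit sphere of $\mathbf R^N$, and let $G$ be a standard Gaussian vector. Since $\sqrt{2/\pi}=\mu_N\,\mathrm E\|G\|_2$, the numbers $1/(N\mu_N^2)$ are below $\pi/2$ and converge to it.

**THEOREM 3.1.** *If $\mathcal U$ and $\mathcal X$ are the $L_2$ unit ball, then $\kappa\le1/(N\mu_N^2)$.*

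*Proof.* Let $s$ be uniform on the sphere and let $r\ge1/\mu_N$. Put $\phi_\omega(x)=r\|x\|_2\,\mathrm{sign}(\omega\cdot x)$, and let $w_u$ have density $1+\omega\cdot u/(r\mu_N)$. Since $\mathrm E(\omega\,\mathrm{sign}(\omega\cdot x))=\mu_Nx/\|x\|_2$ for $x\ne0$, we have $w_u\cdot\phi(x)=u\cdot x$. The range is $R=2r$, and $\Delta=(1+o(1))/(2Nr^2\mu_N^2)$ as $r\to\infty$. ∎

By composing expansions, any bound $U^2X^2$ that GD has on finitely many features yields $\kappa\le(\pi/2)U^2X^2$. The next theorem uses the embedding of $L_q$ into $L_1$ by stable laws (Bretagnolle *et al.*, 1966).

**THEOREM 3.2.** *Let $2\le p<\infty$ and $1/p+1/q=1$. If $\mathcal U$ and $\mathcal X$ are the unit balls of $L_q$ and $L_p$, then $\kappa\le2p$.*

*Proof.* Under $s$, let the coordinates of $\omega$ be independent with characteristic function $e^{-|\tau|^q}$. Then $v\cdot\omega$ is distributed as $\|v\|_q\,\omega_1$, and for $0<a<q$,

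$$\mathrm E|\omega_1|^a=\frac{2^a\,\Gamma((1+a)/2)\,\Gamma(1-a/q)}{\sqrt\pi\,\Gamma(1-a/2)}. \tag{3.1}$$

In particular, $m=\mathrm E|\omega_1|=2\Gamma(1/p)/\pi\ge2/\sqrt\pi$.

For an instance $x\neq0$, put $v_i=\mathrm{sign}(x_i)|x_i|^{p-1}$ and $\phi_\omega(x)=\|x\|_p\,\mathrm{sign}(v\cdot\omega)$, and put $\phi_\omega(0)=0$. Thus $R=2$. Differentiating $\mathrm E|v\cdot\omega|=m\|v\|_q$ in $v$ gives $\mathrm E(\omega\,\phi_\omega(x))=mx$.

For $\|u\|_q=1$, let $w_u$ have density $(|u\cdot\omega|+u\cdot\omega)/m$. The features are odd in $\omega$, so $w_u\cdot\phi(x)=u\cdot x$. Let $\psi=\Gamma'/\Gamma$. The logarithmic derivative of (3.1) at $a=1$ gives

$$d_{\rm re}(w_u,s)=\ln(2/m)+\psi(1)-\psi(1/p)/q .$$

We have $-\psi(1/p)=p-\psi(1+1/p)\le p-\psi(1)$ and $\psi(1)<0$. So the relative entropy is at most $\ln\sqrt\pi+p-1<p$. The remaining targets are represented by convex combinations. ∎

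## 4. WORST-CASE UPPER BOUNDS FOR ARBITRARY PROBLEMS

### 4.1. Basic Method

We represent each target by a Gaussian centered at it, and look for one start vector that is close to all these Gaussians. The distance will be controlled by the Gaussian width of $\mathcal U$, which must be small if any algorithm learns well.

We may assume that $\mathcal X$ spans $\mathbf R^N$. By the theorem of Kiefer and Wolfowitz (1960), after a linear change of coordinates we have $\|x\|_2\le1$ on $\mathcal X$, and some distribution on $\mathcal X$ has $\mathrm E\,xx^{\rm T}=I/N$. We use these coordinates throughout the section, transforming the targets so that $u\cdot x$ is unchanged.

For $\beta>0$, let $\gamma_{u,\beta}$ be the Gaussian law with mean $u$ and covariance $I/\beta$. Let $s_\beta$ have density proportional to $\exp(-\beta\,\mathrm{dist}(\omega,\mathcal U)^2/2)$, with Euclidean distance. This is the normalized maximum likelihood law, whose connection to Gaussian width is developed by Mourtada (2023). We need the inequality of McMullen (1991) and Vitale (1996): for compact $\mathcal V\subset\mathbf R^N$,

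$$\ln\mathrm E\exp\max_{v\in\mathcal V}\bigl(v\cdot G-\|v\|_2^2/2\bigr)\le\mathrm E\max_{v\in\mathcal V}v\cdot G. \tag{4.1}$$

**LEMMA 4.1.** *For all $u\in\mathcal U$ we have $d_{\rm re}(\gamma_{u,\beta},s_\beta)\le\sqrt{\beta ND}$.*

*Proof.* Draw $x_1,\dots,x_\ell$ independently from the distribution above and take $a_t=\ell^{-1/2}$. By Lemma 2.2, $\mathrm E\|Z\|_{\mathcal U}\le\sqrt D$. The central limit theorem then gives $\mathrm E\|G\|_{\mathcal U}\le\sqrt{ND}$.

The density of $s_\beta$ is the pointwise maximum of the densities of the $\gamma_{u,\beta}$, divided by its integral. So the relative entropy is at most the logarithm of that integral, which is the left side of (4.1) for $\mathcal V=\sqrt\beta\,\mathcal U$. ∎

### 4.2. Loss Bounds for a Given Learning Rate

We use linear features and bend $s_\beta$ with the potential of Lemma 2.2, so that every weight vector EG can reach is concentrated. The concentration step follows Maurey (1991) and Bobkov and Ledoux (2000). It uses the Prékopa–Leindler inequality: if $f(\omega)g(\omega')\le h((\omega+\omega')/2)^2$ for nonnegative functions on $\mathbf R^N$, then $\int f\int g\le(\int h)^2$.

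**THEOREM 4.2.** *For every problem and every $\eta>0$, there is an expansion on which EG with learning rate $\eta$ satisfies (1.2) with $B=46D+6\sqrt{ND/\eta}$. There is also an expansion on which EG, tuned to $K$, satisfies (1.1) with additive term $39D$.*

*Proof.* Take $\Phi$ from Lemma 2.2 and put $\Psi(z)=\Phi(z)+\|z\|_2^2/2$. Let $V(\omega)=\sup_z(\omega\cdot z-\Psi(z))$ be its convex conjugate. The conjugate of $\|z\|_{\mathcal U}+\|z\|_2^2/2$ is $\mathrm{dist}(\omega,\mathcal U)^2/2$, so

$$\mathrm{dist}(\omega,\mathcal U)^2/2-\sqrt2D\le V(\omega)\le\mathrm{dist}(\omega,\mathcal U)^2/2. \tag{4.2}$$

Let $\Omega=\mathbf R^N$ and $\phi_\omega(x)=\omega\cdot x$, and let $s$ have density proportional to $e^{-\beta V}$. Define

$$\Lambda(z)=\beta^{-1}\ln\int e^{\beta z\cdot\omega}\,ds(\omega).$$

The prediction of EG is $\nabla\Lambda(\lambda\sum_{r<t}e_rx_r)\cdot x_t$ with $\lambda=2\eta/\beta$. It therefore suffices to verify (2.3) for $\Lambda$.

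By (4.2), $s\ge e^{-\sqrt2\beta D}s_\beta$. Lemma 4.1 and (2.1), applied with $w=\gamma_{u,\beta}$, now give

$$\Lambda(z)\ge u\cdot z-P\quad\text{for all }u\in\mathcal U,\qquad P=\sqrt2D+\sqrt{ND/\beta}.$$

Since $\Lambda(0)=0$, this is the first condition.

For the second, $\|x\|_2\le1$ implies $\Psi(z+ax)+\Psi(z-ax)\le2\Psi(z)+4a^2$. Hence

$$V(\omega)+V(\omega')\ge\omega\cdot(z+ax)+\omega'\cdot(z-ax)-2\Psi(z)-4a^2 .$$

Maximizing over $z$, with $\bar\omega=(\omega+\omega')/2$, gives

$$V(\omega)+V(\omega')\ge2V(\bar\omega)+a(\omega-\omega')\cdot x-4a^2 .$$

Consequently, for every $z$,

$$\bigl((z+ax)\cdot\omega-V(\omega)\bigr)+\bigl((z-ax)\cdot\omega'-V(\omega')\bigr)\le2\bigl(z\cdot\bar\omega-V(\bar\omega)\bigr)+4a^2 .$$

Multiply by $\beta$, exponentiate, and apply the Prékopa–Leindler inequality. The result is $\Lambda(z+ax)+\Lambda(z-ax)\le2\Lambda(z)+4a^2$, so $Q=4$.

Now apply Lemma 2.1. The choice $\beta=32\eta$ gives $\lambda=1/16$ and $B=32P$, which is within the first bound. The choice $\beta=N/D$ gives $4PQ=16(\sqrt2+1)D<39D$. ∎

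A dimension check explains the form of the bound. If outcomes have dimension $[y]$, then $B$ and $D$ have dimension $[y]^2$ and $\eta$ has dimension $[y]^{-2}$. The ratio $B/D$ is $46+6\sqrt{N/(\eta D)}$, and $\eta D$ is dimensionless.

### 4.3. Loss Bounds for Features of Bounded Range

The classical bound needs bounded features. Truncating linear features introduces a bias. We cancel it by a series of corrections chosen at random, as in unbiased simulation (Rhee and Glynn, 2015).

**THEOREM 4.3.** *Every problem has $\kappa=O(Y\sqrt{ND})$.*

*Proof.* By scaling, assume $Y=1$. Fix a smooth, compactly supported $f_0$ with $f_0(z)=z$ on $[-1,1]$. Write $f_0(z)=\int\hat f(\tau)e^{i\tau z}d\tau$ and $C_0=\int(1+\tau^2)|\hat f(\tau)|\,d\tau$.

For a given instance $x$, let $H_j$ be convolution with a centered Gaussian of variance $2^{-j}\|x\|_2^2$, and put $f_{j+1}=f_j-H_jf_j$. Step $j$ multiplies the Fourier transform by a factor in $[0,1]$ that is at most $2^{-j-1}\tau^2$. Hence $\|f_j\|_\infty\le2^{-j}C_0$ and $\sum_{j\ge0}H_jf_j=f_0$.

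Index the features by pairs $(j,\omega)$ and set $\phi_{j,\omega}(x)=2^{j+1}f_j(\omega\cdot x)$, so that $R=4C_0$. Both $s$ and $w_u$ choose $j$ with probability $2^{-j-1}$. Given $j$, the former draws $\omega$ from $s_{2^j}$ and the latter from $\gamma_{u,2^j}$. Then

$$w_u\cdot\phi(x)=\sum_j(H_jf_j)(u\cdot x)=u\cdot x .$$

By Lemma 4.1, $d_{\rm re}(w_u,s)\le\sum_j2^{-j-1}\sqrt{2^jND}\le2\sqrt{ND}$. ∎

## 5. LOWER BOUNDS

### 5.1. Basic Method

We choose a random target together with a linear functional that recognizes its predictions but is nearly blind to any fixed feature. A *test of variance $v$* consists of a random $u\in\mathcal U$ and finite signed measures $\nu_u$ on $\mathcal X$ such that

$$\mathrm E\exp\Bigl(\lambda\int b\,d\nu_u\Bigr)\le e^{\lambda^2v/2}\qquad\text{for all }\lambda\in\mathbf R\text{ and }b:\mathcal X\to[-1,1].$$

**LEMMA 5.1.** *For a test of variance $v$ and an $(R,\Delta,\varepsilon)$-representation,*

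$$\mathrm E\int w_u\cdot\phi(x)\,d\nu_u(x)\le\sqrt{vR^2\Delta/2}.$$

*Proof.* The defining inequality implies that $\int\bar\phi\,d\nu_u$ has mean zero. Put $b_\omega=2(\phi_\omega-\bar\phi)/R$. Draw $u$, and then draw $\omega$ from $w_u$. This joint law has relative entropy at most $\Delta$ from the law in which $\omega$ is drawn independently from $s$. By (2.1), $\lambda\,\mathrm E\int b_\omega\,d\nu_u\le\Delta+\lambda^2v/2$. Optimize $\lambda$ and multiply by $R/2$. ∎

**THEOREM 5.2.** *Equality holds in Theorem 3.1. In particular, the factor $\pi/2$ cannot be improved.*

*Proof.* Let $u$ be uniform on the sphere, and let $\nu_u$ have density $Nu\cdot x$ with respect to the uniform law of $x$ on the sphere. Then $\int u\cdot x\,d\nu_u=1$. Also $\int b\,d\nu_u=u\cdot z$, where $z=N\,\mathrm E(b(x)x)$ has length at most $N\mu_N$. Since $\mathrm Ee^{\lambda u\cdot z}\le e^{\lambda^2\|z\|_2^2/(2N)}$, this is a test of variance $N\mu_N^2$. Apply Lemma 5.1. ∎

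### 5.2. From the Actual Loss to a Representation

The classical bound may be loose, and it says nothing about unbounded features. We now show that if EG performs well for any reason, then a good approximate representation exists. The next lemma uses neither the symmetry nor the convexity of $\mathcal U$.

**LEMMA 5.3.** *Assume $|u\cdot x|\le1$ for all targets and instances. Suppose that EG with learning rate $\eta>0$ satisfies (1.2) on an expansion with $M\le\infty$ features. Then for $0<\varepsilon\le1$ there is a $(2,\Delta,\varepsilon)$-representation with*

$$\Delta=O\bigl(\varepsilon^{-3}(B+\min\{\eta B,\ln M\})\bigr).$$

*Proof.* Let $\delta=\varepsilon^2/16$. For a target $u$, give a sequence $S$ of $\ell$ trials the score

$$\tfrac12\mathrm{Loss}(\mathrm{EG},S)-2\,\mathrm{Loss}(u,S)-\delta\ell .$$

By (1.2), the score is at most $B-\sum_t(e_t^2/2+\delta)\le B-(\varepsilon/3)\sum_t|e_t|$. The empty sequence has score zero. Choose a sequence $S_u$ whose score is nonnegative and within $\delta$ of the supremum, and let $w_u$ be the weight vector of EG after $S_u$. Then $\sum_t|e_t|\le3B/\varepsilon$ on $S_u$, and no continuation raises the score by more than $\delta$.

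Fix $x$ and write $\hat y=w_u\cdot\phi(x)$. Continuing with the single trial $(x,u\cdot x)$ shows that

$$|\hat y-u\cdot x|\le\varepsilon/2. \tag{5.1}$$

Next continue instead with the two trials $(x,\hat y\pm1)$ and $(x,u\cdot x)$. If $\hat y_\pm$ is the second prediction, then

$$\tfrac12+\tfrac12(\hat y_\pm-u\cdot x)^2-2(3/2)^2\le3\delta ,$$

and so $|\hat y_\pm-\hat y|\le4$.

The convex function $F(a)=\ln\int e^{a(\phi(x)-\hat y)}dw_u$ has $F(0)=0$ and $F'(\pm2\eta)=\hat y_\pm-\hat y$. Hence $F(a)\le4|a|$ for $|a|\le2\eta$. Let $j=\lceil1/(2\eta)\rceil$, and let $W$ be the average of $j$ independent copies of $\phi_\omega(x)-\hat y$ under $w_u$. Then $\mathrm Ee^{\pm W}\le e^4$, so $\mathrm EW^2\le2e^4<110$. Thus $\phi(x)$ has variance at most $110j$ under $w_u$.

Let $J=\lceil440j/\varepsilon^2\rceil$. Index new features by $\Omega^J$, each being the average of its $J$ old features clipped to $[-1,1]$. By (5.1) and the variance bound, the product measure $w_u^{J}$ represents $u$ with error at most $\varepsilon$.

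It remains to choose a start vector. Fix a target $u_0$. Up to an additive constant, $\ln(dw_u/dw_{u_0})$ is a sum of terms $\pm2\eta e_t\phi(x_t)$ over the trials of $S_u$ and $S_{u_0}$. By (5.1), the two weight vectors differ by at most 3 in their prediction on any instance. Therefore

$$d_{\rm re}(w_u,w_{u_0})\le\int\ln\frac{dw_u}{dw_{u_0}}\,d(w_u-w_{u_0})\le36\eta B/\varepsilon .$$

Using either $w_{u_0}^J$ or, for finite $M$, the uniform law, we get $\Delta\le J\min\{36\eta B/\varepsilon,\ln M\}$. The claim follows because $j\le1/\eta$ for $\eta\le1/2$, and $j=1$ otherwise. ∎

### 5.3. The General Lower Bound

We need a problem that is easy to learn and yet has a test of very small variance. The following lemma is proved in the Appendix.

**LEMMA 5.4.** *For all large $N$ there is a problem in $\mathbf R^N$ with finite $\mathcal X$, $Y\le1$, and $T^2=O(\ln N)$. It has a finitely supported test of variance $O((N\ln N)^{-1/2})$ in which every $\nu_u$ has total variation at most 1 and satisfies $\int u\cdot x\,d\nu_u\ge1/240$.*

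**THEOREM 5.5.** *Let $N$ be large, and let $\eta_0,D_0>0$ satisfy $\ln N\le\eta_0D_0\le N$. There is a problem in $\mathbf R^N$ with $Y\le\eta_0^{-1/2}$ and $D=\Theta(D_0)$ such that*

1. *$\kappa=\Omega(\sqrt{ND_0/\eta_0})$, and*
2. *if EG satisfies (1.2) on any expansion, with any learning rate $0<\eta\le\eta_0$, then $B=\Omega(\sqrt{ND_0/\eta_0})$.*

*Proof.* Multiplying targets, features, and outcomes by $\alpha$ and the learning rate by $\alpha^{-2}$ leaves the weights of EG unchanged and multiplies all losses by $\alpha^2$. So we may assume $\eta_0=1$.

Since $1\le N/D_0\le N/\ln N$, there is an $N_0\le N$, large enough for Lemma 5.4, with $N_0/\ln N_0=\Theta(N/D_0)$. Put $l=\lfloor N/N_0\rfloor$, so that $lN_0=\Theta(N)$ and $l\ln N_0=\Theta(D_0)$. Place $l$ copies of the $N_0$-dimensional problem on disjoint sets of coordinates. A target consists of one target for each copy, and an instance is an instance of a single copy.

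The sum of the $l$ potentials from Lemma 2.2 satisfies (2.3) with $P=O(l\ln N_0)$ and $Q=2\sqrt2$. Hence $D=O(D_0)$.

Draw the $l$ targets independently and average their signed measures. This gives a test of variance

$$O\bigl(l^{-1}(N_0\ln N_0)^{-1/2}\bigr)=O\bigl((ND_0)^{-1/2}\bigr).$$

It retains the other two properties in Lemma 5.4. By Lemma 5.1, every $(R,\Delta,1/480)$-representation therefore has $R^2\Delta=\Omega(\sqrt{ND_0})$. This proves part 1, and Lemma 5.3 gives part 2. Comparing part 2 with Theorem 4.2 shows that $D=\Omega(D_0)$. ∎

The proof also gives the communication bound mentioned in Section 1. Suppose that a party holding $u$ sends $k$ bits, using public coins, to a party holding $x$. The receiver outputs a number in $[-1,1]$ whose mean is within $1/480$ of $u\cdot x$. Indexing features by the coins and the message turns this into a $(2,k\ln2,1/480)$-representation. So the problem of Lemma 5.4 requires $k=\Omega(\sqrt{N\ln N})$.

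### 5.4. The Matrix Version of EG

The preceding problem is random and has no short description. Lemma 5.3 also applies to a problem with an efficient algorithm. Let the targets be the positive semidefinite $n\times n$ matrices of trace 1. Let the instances be the symmetric matrices of spectral norm at most 1, with $u\cdot x=\mathrm{tr}(ux)$. The matrix EG algorithm of Tsuda *et al.* (2005) satisfies (1.2) with $B=O(\ln n)$.

**THEOREM 5.6.** *If EG satisfies (1.2) for this problem with $M$ features, any start vector, and any positive learning rate, then $B+\ln M=\Omega(\sqrt n)$.*

*Proof.* We may assume that $M$ is finite and that 4 divides $n$. Suppose that Alice holds $z\in\{-1,1\}^n$, and that Bob holds $n/4$ disjoint pairs $\{i,j\}$ with labels $\sigma z_iz_j$ for one unknown sign $\sigma$. Gavinsky *et al.* (2008) show that Alice must send $\Omega(\sqrt n)$ bits, even with public coins, for Bob to find $\sigma$ with probability $2/3$.

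Let $u=zz^{\rm T}/n$. Let $x$ have the label of each pair in positions $(i,j)$ and $(j,i)$, and zeros elsewhere. Then $u\cdot x=\sigma/2$. Take the representation of Lemma 5.3 with $\varepsilon=1/4$.

With public coins, Alice can give Bob a sample from $w_u$ using $O(d_{\rm re}(w_u,s)+1)$ bits in expectation (Harsha *et al.*, 2010). The sampled feature lies in $[-1,1]$, and its mean is within $1/4$ of $\sigma/2$. A constant number of samples thus reveals $\sigma$ with probability $0.9$. Truncating long messages gives a protocol with $O(B+\ln M+1)$ bits. ∎

## 6. CONCLUSIONS

Up to constant factors, the relative entropy is the only distance measure needed for worst-case linear prediction, provided that the instances may be expanded. In the range $\ln N\le\eta D\le N$, the additive term of EG exceeds the optimum by a factor of order $\sqrt{N/(\eta D)}$ in the worst case. The classical tuning has $\eta\le2/R^2\le1/(2Y^2)$. This suffices for the $L_p$ problems of Section 3, but it can lose a factor of order $\sqrt{N/\ln N}$ on other problems.

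Our upper bounds use a continuum of features, and we make no claim about running time. Theorem 5.6 shows that a very large number of features is sometimes unavoidable. We have not determined the trade-off for $\eta D<\ln N$. Our lower bounds on the actual loss use noisy outcomes, and we do not know whether they hold for noise-free sequences alone.

## APPENDIX

*Proof of Lemma 5.4.* We first choose instances for which a uniformly random direction has a good test. We then keep a random sample of directions, large enough to preserve the test and small enough to be learnable.

We use three standard facts (Ledoux, 2001; Vershynin, 2018).

- An $N\times k$ standard Gaussian matrix has spectral norm above $\sqrt N+\sqrt k+a$ with probability at most $e^{-a^2/2}$.
- With probability at least $3/4$, the empirical frequencies of $n$ independent points are accurate to $O(\sqrt{d/n})$, uniformly over a class of VC dimension $d$.
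- A function on the unit sphere that is 1-Lipschitz in geodesic distance deviates from its median by more than $a$ with probability at most $2e^{-(N-2)a^2/2}$.

Let $G_1$ be a standard normal variable, and put

$$h=\sqrt{N/\ln N},\quad k=\lfloor N/h\rfloor,\quad\alpha=\Pr(|G_1|\ge\sqrt h),\quad m=\lceil N^3/\alpha^2\rceil,\quad n=\lceil e^{9k}\rceil .$$

For large $N$ we have $\ln N\le h\le k\le N$, $k/h\le\ln N$, $\alpha\ge e^{-h}$, and $m\le e^{6h}$.

**The instances.** Draw standard Gaussian vectors $x^1,\dots,x^m$. With positive probability, both of the following hold.

(a) Every $k$ of them form a matrix of spectral norm at most $6\sqrt N$. In particular, $\|x^i\|_2\le6\sqrt N$.

(b) The empirical frequency of each set $\{x:|g\cdot x|\ge a,\ |v\cdot x|\ge a'\}$ is within $O(\alpha/N)$ of its Gaussian probability.

Indeed, (a) fails with probability at most $m^ke^{-8N}\le e^{-2N}$, and the sets in (b) have VC dimension $O(N)$. Fix such vectors as $\mathcal X$.

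**The test on the whole sphere.** Let $\chi$ be the odd continuous function that vanishes on $[0,\sqrt h]$, equals 1 from $\sqrt h+1/\sqrt h$ onward, and is linear in between. For a unit vector $g$, define $\nu_g\in\mathbf R^m$ by

$$\nu_g(i)=\chi(g\cdot x^i)/(2\alpha m).$$

The ratio $\Pr(|G_1|\ge\sqrt h+1/\sqrt h)/\alpha$ tends to $1/e$. So (b) gives, for large $N$,

$$\|\nu_g\|_1\le1,\qquad\sum_i\nu_g(i)\,g\cdot x^i\ge\sqrt h/10. \tag{A.1}$$

Fix $b\in[-1,1]^m$. The derivative of $g\mapsto\nu_g\cdot b$ along a great circle with unit tangent $v\perp g$ has absolute value at most

$$\frac{\sqrt h}{2\alpha}\cdot\frac1m\sum_i\mathbf 1\bigl[|g\cdot x^i|\ge\sqrt h\bigr]\,|v\cdot x^i|\le\frac{\sqrt h}{2\alpha}\bigl(\alpha+O(\alpha/\sqrt N)\bigr)\le\sqrt h .$$

For the first inequality, integrate (b) over $0\le a'\le6\sqrt N$ and use that $g\cdot x$ and $v\cdot x$ are independent for Gaussian $x$. The function is odd, so its median is zero. For uniform $g$ we conclude that

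$$\Pr(|\nu_g\cdot b|>a)\le2e^{-ka^2/4}. \tag{A.2}$$

**The targets.** Call $g$ *tame* if $\max_i|g\cdot x^i|\le24\sqrt h$. By (a), $\Pr(|g\cdot x^i|>a)\le2e^{-a^2/72}$, so a uniform $g$ is tame with probability at least $1/2$. Draw $g_1,\dots,g_n$ independently and uniformly from the tame vectors. Put $u_j=g_j/(24\sqrt h)$, and let $\mathcal U$ be the convex hull of the vectors $\pm u_j$. Then $Y\le1$. We claim that with positive probability both of the following hold.

(c) For all $b\in[-1,1]^m$ and $a\ge0$, the fraction of indices $j$ with $|\nu_{g_j}\cdot b|>a$ is at most $5e^{-ka^2/4}$.

(d) For all index sets $I$ and $J$ of size $k$, we have $\sum_{j\in J}\sum_{i\in I}(u_j\cdot x^i)^2\le5k\ln N$.

For (c), only $a\le1$ matters, by (A.1). Conditioning on tameness at most doubles the probability in (A.2). The events are preimages of unions of two halfspaces in $\mathbf R^m$, so they have VC dimension $O(m)$. With probability at least $3/4$, the sampling error is $O(\sqrt{m/n})\le e^{-k}$, which gives (c).

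For (d), let $\Pi$ be the projection onto the span of the $x^i$ with $i\in I$. By (a), $\sum_{i\in I}(g\cdot x^i)^2\le36N\|\Pi g\|_2^2$. Writing a Gaussian vector as $G=\|G\|_2\,g$ and applying Jensen's inequality gives, for uniform $g$,

$$\mathrm E\exp(N\|\Pi g\|_2^2/4)\le\mathrm E\exp(\|\Pi G\|_2^2/4)\le2^{k/2}.$$

Hence $\mathrm E\exp\bigl(\sum_{i\in I}(g_j\cdot x^i)^2/144\bigr)\le2^{1+k/2}\le e^k$. For fixed $I$ and $J$, the sum of $(g_j\cdot x^i)^2$ therefore exceeds $2880k^2$ with probability at most $e^{-19k^2}$. There are at most $m^kn^k\le e^{16k^2}$ pairs $(I,J)$. Dividing by $576h$ gives (d), except with probability $e^{-3k^2}$.

Fix targets satisfying (c) and (d). Choose $u=\pm u_j$ uniformly and set $\nu_u=\pm\nu_{g_j}$. The variable $\nu_u\cdot b$ is symmetric and has the Gaussian tail bound (c), so this is a test of variance $O(1/k)$. Its other two properties follow from (A.1).

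**Learnability.** It remains to bound $T$. Consider $Z=\sum_t\xi_ta_tx^{i_t}$ with $\sum_ta_t^2\le1$. Define

$$\sigma_t(i)=\sum_{t'\le t:\ i_{t'}=i}a_{t'}^2,\qquad r_t(i)=\min\{1,k\sigma_t(i)\}.$$

Call $j$ *heavy at time $t$* if $\sum_ir_t(i)(u_j\cdot x^i)^2>5\ln N$. This is determined before $\xi_t$ is drawn, and a heavy index stays heavy.

The vector $r_t$ lies in $[0,1]^m$ and has sum at most $k$. It is therefore dominated by a convex combination of indicator vectors of $k$-element sets. By (d), fewer than $k$ indices ever become heavy.

Split $u_j\cdot Z$ into three sums over trials, and let $t_j$ be the last time at which $j$ is not heavy. We use the following standard consequence of Azuma's inequality. If $L$ sums $\sum_t\xi_tc_t$ have predictable coefficients with $\sum_tc_t^2\le v$, then the expected maximum of their absolute values is at most $\sqrt{2v\ln 2L}$.

The first sum contains the trials at which $j$ is heavy. Number the indices in the order in which they become heavy, breaking ties by index. This gives fewer than $k$ sums with predictable coefficients and $v=1$. The expected maximum is at most $\sqrt{2\ln2k}$.

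The second sum contains the trials at which $j$ is not heavy and $k\sigma_t(i_t)\le1$. For each $i$, these trials contribute at most $r_{t_j}(i)/k$ to $\sum_t a_t^2$. So we may take $v=5\ln N/k$. The expected maximum over all $n$ indices is at most $\sqrt{10\ln N\,\ln(2n)/k}=O(\sqrt{\ln N})$.

The third sum contains the remaining trials. For each $i$, these are the trials with $i_t=i$ in some time interval, and there are none unless $r_{t_j}(i)=1$. Put

$$W_i=\max_t\Bigl|\sum_{t'\le t:\ i_{t'}=i}\xi_{t'}a_{t'}\Bigr| .$$

For every $j$, the third sum has absolute value at most

$$2\sum_{i:\ r_{t_j}(i)=1}|u_j\cdot x^i|\,W_i\le2\sqrt{5\ln N}\,\Bigl(\sum_iW_i^2\Bigr)^{1/2}.$$

Doob's inequality gives $\mathrm E\sum_iW_i^2\le4$, so the expected maximum is at most $4\sqrt{5\ln N}$.

Adding the three bounds gives $\mathrm E\|Z\|_{\mathcal U}=O(\sqrt{\ln N})$. ∎
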